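\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\Large The Price of Confidence for Muon: Unclipped Normalised Momentum under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study normalised SGD with momentum, Signum and Muon when the gradient noise has only a $p$-th moment, $p\in(1,2]$. H\"ubler, Fatkhullin and He left open whether normalised momentum converges with high probability in the absence of clipping. We prove that it does, in any norm and with one sample per step, and we determine the dependence on the failure probability $\delta$. For $L_0$-smooth objectives with initial gap $\Delta$ and noise level $\sigma$, the best constant tuning reaches an $\eps$-stationary point in
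$\Theta\big((\sigma/\eps)^{p/(p-1)}[L_0\Delta/\eps^2+\sqrt{L_0\Delta}\log(1/\delta)/\eps]\big)$
steps in the worst case. Under $L_0/L_1$ smoothness a logarithmic guarantee requires a stepsize that depends on $\delta$. For a fixed stepsize the accumulated gradient norm has a polynomial worst-case tail, whose index we compute exactly. The upper bounds rest on the relativistic kinetic energy of the momentum error, which Makras and Sabanis used to stabilise a Langevin sampler.
\end{abstract}

\section{Introduction}

Several widely used optimisers average the stochastic gradients linearly and then take a step of fixed length. For an objective $U$ and stochastic gradients $g_k=\nabla U(X_k)+\xi_k$, they read
\begin{equation}\label{alg}
 m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad X_{k+1}=X_k-\eta T(m_k),\qquad m_{-1}=0,
\end{equation}
where $\beta\in[0,1)$ and $\eta>0$. The choice $T(m)=m/|m|$ gives normalised SGD with momentum \citep{CM20}. The coordinatewise sign gives Signum \citep{Bernstein18}, and the polar factor of a matrix gives Muon \citep{Jordan24}.

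Suppose that $\xi_k$ has only a $p$-th moment, $p\in(1,2]$. Normalised SGD with momentum then attains the optimal rate in expectation \citep{LZ25,HFH25}. Guarantees for a single run are more delicate. \citet{HFH25} prove a high-probability bound for normalised SGD with large batches, but report that their argument does not extend to momentum. Their experiments also suggest that a simple $\log(1/\delta)$ dependence may fail there. The question is recorded as unresolved by \citet{OPT26}.

\begin{quote}
\textit{(Q) Does the unclipped scheme \eqref{alg} converge with high probability under heavy-tailed noise, and how does its complexity depend on the failure probability?}
\end{quote}

Our answer starts from a result on sampling. \citet{MS26} prove the stability of a Muon-like Langevin scheme with the Lyapunov function $\exp\{c_1U(x)+c_2K(y)\}$. Here $y$ is the discrepancy between momentum and gradient, and $K$ is a relativistic kinetic energy. Linear friction contracts $K(y)$ because $K$ is convex. The motion of the position hardly changes it, because $K$ is Lipschitz and the speed is bounded. With heavy-tailed noise, $e^{K}$ is no longer integrable. We keep the same mechanism and replace $e^K$ by $1+K/\Gamma$, where $\Gamma$ bounds the gradient. This gives exponential moments for the \emph{time} during which the error is large, although the error itself has none.

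The resulting picture is as follows. Write
\[
 \theta=1-\beta,\qquad \ell=\eta/\theta,\qquad \Lambda=\log(1/\delta),\qquad q=p/(p-1).
\]
An outlier of size $J$ steers the iterate for about $\theta^{-1}\log J$ steps, that is, over a distance $\ell\log J$. Outliers of size $\delta^{-1/p}$ can occur with probability $\delta$, so the iterate may be carried over a distance of order $\ell\Lambda$. Over that distance an $L_0$-smooth objective can rise by $L_0\ell^2\Lambda^2$. An $L_0/L_1$-smooth objective can rise by a power of $1/\delta$. We show that these two effects govern the dependence on $\delta$.

\subsection{Contributions}

\begin{itemize}
\item We prove a high-probability bound for \eqref{alg} in an arbitrary norm, with no clipping, batching or projection. It allows $L_0/L_1$ smoothness and noise that grows with the gradient. For $L_1=0$ the tuning need not depend on $\delta$.
\item We prove a matching lower bound that holds for every choice of $(\eta,\beta)$.
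\item For $L_1>0$ and fixed $(\eta,\beta)$, we show that polylogarithmic guarantees fail, and we identify the exact tail index.
\end{itemize}

\begin{theorem}[Complexity, informal]
Let $M=\max\{\sqrt{L_0\Delta},L_1\Delta\}$. Under its best tuning, \eqref{alg} needs
\begin{equation}\label{Nstar}
 N_*=\Big(\frac{\sigma}{\eps}\Big)^{q}\Big(\frac{L_0\Delta}{\eps^2}+\frac{M}{\eps}\log\frac1\delta\Big)
\end{equation}
steps, up to constants, to make the average gradient norm at most $\eps$ with probability $1-\delta$. For $L_1=0$ this holds for every $\delta\le1/4$, and also for the best iterate. For $L_1>0$ the lower bound is proved for polynomially small $\delta$.
\end{theorem}

\begin{theorem}[Tail index, informal]
For $L_1>0$ and fixed admissible $(\eta,\beta)$, the sum of the gradient norms up to the first $\eps$-stationary iterate has worst-case tail index
\begin{equation}\label{alpha}
 \alpha=p\Big(1+\frac{\log(1/\beta)}{\eta L_1}\Big).
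\end{equation}
\end{theorem}

The first term of \eqref{Nstar} is the optimal complexity at constant confidence. For smooth objectives, confidence therefore costs only a constant factor down to $\delta=\exp(-\sqrt{L_0\Delta}/\eps)$, and this range is sharp. Our lower bounds concern the scheme \eqref{alg} with constant hyperparameters. We make no claim that the second term of \eqref{Nstar} is necessary for other algorithms.

\subsection{Related literature}

The closest result is Corollary 5 of \citet{HFH25}. It treats normalised SGD with large batches and no momentum, and multiplies the whole error bound by $\log(1/\delta)$. Its proof uses the boundedness of the cosine between step and gradient, which corresponds to the truncation in our Lemma~\ref{lem:descent}. \citet{LZ25} obtain optimal bounds in expectation for batched normalised momentum, under $L_0/L_1$ smoothness and gradient-dependent noise. \citet{Kornilov25} give dimension-dependent high-probability bounds for sign methods. Further analyses of Muon under heavy tails include \citet{Choudhury26} and \citet{ZL26}. The formulation through a general norm follows \citet{Pethick25}.

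Most high-probability results under a $p$-th moment clip the gradients. Examples are \citet{CM21} for normalised momentum, \citet{Sadiev23}, \citet{Nguyen23} and \citet{Nekrasova26} for SGD, and \citet{SW25} for Lion and Muon. The first term of \eqref{Nstar} is the lower bound of \citet{Zhang20b}, which builds on \citet{Arjevani23}. Power-law tails of SGD iterates have been derived from multiplicative noise \citep{GSZ21,HM21}. The index \eqref{alpha} has a different origin, since the steps of \eqref{alg} are bounded.

Apart from the kinetic energy argument of \citet{MS26}, we use two known devices. One is the splitting of the momentum error into noise and lag \citep{CM20}. The other is an induction that confines the iterates to a good set, as in \citet{GDG20} and \citet{Li23}.

\section*{Notation}
We work on $\R^d$ with a norm $\|\cdot\|$ and its dual norm $\|\cdot\|_*$. By $|\cdot|$ we denote a norm induced by an inner product and satisfying $\|\cdot\|_*\le|\cdot|$. The filtration $(\F_k)$ makes $\xi_k$ measurable with respect to $\F_k$, so $X_k$ is $\F_{k-1}$-measurable. The point $X_0$ is deterministic. We write
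\[
 G(x)=\|\nabla U(x)\|_*,\qquad R(x)=L_0+L_1G(x),
\]
and $U_k,G_k,R_k$ for the values at $X_k$. Throughout, $\delta\in(0,1/4]$, so that $\Lambda\geq1$.

\section{Kinetic energy and derivation of the supermartingale}

For $s>0$ define the kinetic energy
\[
 K_s(y)=\sqrt{s^2+|y|^2}-s .
\]
Up to scaling, this is the single-column case of the energy in \citet{MS26}. It is convex in $y$, vanishes at the origin and is $1$-Lipschitz in $s$. Hence
\begin{equation}\label{K1}
 K_s(\beta y)\le\beta K_{s'}(y)+|s-s'|,\qquad |y|-s\le K_s(y)\le|y| .
\end{equation}
With respect to $|\cdot|$, its derivative is bounded by $1$ and is $s^{-1}$-Lipschitz. The Taylor remainder is thus at most $\min\{|h|^2/(2s),2|h|\}$, which gives
\begin{equation}\label{K2}
 K_s(y+h)\le K_s(y)+DK_s(y)[h]+2s^{1-p}|h|^p .
\end{equation}
The next lemma turns a contraction in mean into an exponential estimate for the truncated energy.

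\begin{lemma}\label{lem:super}
Let $(\En_k)_{k\ge0}$ be nonnegative and adapted, with $\En_{-1}=0$. Suppose that $\E[\En_k\mid\F_{k-1}]\le\beta\En_{k-1}+r_k$, where $r_k\ge0$ is $\F_{k-1}$-measurable. Fix $\Gamma>0$. With probability at least $1-\delta$, for all $n\geq1$,
\[
 \theta\sum_{k<n}\min\{\En_k,\Gamma\}\le2\sum_{k<n}r_k+2\Gamma\Lambda .
\]
\end{lemma}
\begin{proof}
Define
\[
 \mathcal V_n=\Big(1+\frac{\beta\En_{n-1}}{\Gamma}\Big)\exp\Big\{\sum_{k<n}\Big(\frac{\theta\En_k}{\Gamma+\En_k}-\frac{r_k}{\Gamma}\Big)\Big\},\qquad \mathcal V_0=1 .
\]
We have
\[
 1+\frac{\beta\En_n}{\Gamma}=\Big(1+\frac{\En_n}{\Gamma}\Big)\Big(1-\frac{\theta\En_n}{\Gamma+\En_n}\Big),\qquad
 \E\Big[1+\frac{\En_n}{\Gamma}\,\Big|\,\F_{n-1}\Big]\le\Big(1+\frac{\beta\En_{n-1}}{\Gamma}\Big)e^{r_n/\Gamma}.
\]
Since $1-t\le e^{-t}$, these give $\E[\mathcal V_{n+1}\mid\F_{n-1}]\le\mathcal V_n$. By Ville's inequality, $\sup_n\mathcal V_n\le1/\delta$ with probability at least $1-\delta$. Take logarithms and use $\min\{\En,\Gamma\}\le2\Gamma\En/(\Gamma+\En)$.
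\end{proof}

\section{Assumptions \& Remarks}

\begin{assumption}\label{ass:T}
The measurable map $T$ satisfies $T(0)=0$, $\|T(m)\|\le1$ and $\langle m,T(m)\rangle=\|m\|_*$.
\end{assumption}

\begin{remark}
The Euclidean, maximum and spectral norms give normalised SGD with momentum, Signum and Muon, respectively. For Muon on matrices with $r$ singular values, one may take $|\cdot|=\sqrt r\,\|\cdot\|_{\mathrm F}$. We call an instance \emph{Euclidean} if $\|\cdot\|=\|\cdot\|_*=|\cdot|$. In that case \eqref{alg} is also Muon on a single column.
\end{remark}

\begin{assumption}\label{ass:U}
We have $\inf U=0$ and $U(X_0)\le\Delta$. The gradient is locally Lipschitz and, for some $L_0>0$ and $L_1\ge0$,
\[
 \limsup_{h\to0}\frac{\|\nabla U(x+h)-\nabla U(x)\|_*}{\|h\|}\le L_0+L_1G(x),\qquad x\in\R^d .
\]
\end{assumption}

\begin{remark}
For $U\in C^2$ this is the $L_0/L_1$ Hessian bound of \citet{Zhang20a}. For $L_1=0$ it is ordinary smoothness.
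\end{remark}

\begin{assumption}\label{ass:noise}
For some $p\in(1,2]$, $\sigma>0$ and $\sigma_1\ge0$,
\[
 \E[\xi_k\mid\F_{k-1}]=0,\qquad \E[|\xi_k|^p\mid\F_{k-1}]\le(\sigma+\sigma_1G_k)^p .
\]
\end{assumption}

\begin{remark}
In all our lower bounds, $\xi_k$ is a function of $X_k$ and of an i.i.d.\ seed. They therefore hold in the usual oracle model.
\end{remark}

\section{Main Results}

Assumptions \ref{ass:T}--\ref{ass:noise} are in force from now on. Set
\[
 \eps_0=40\sigma\theta^{1/q}+52L_0\ell,\qquad s_k=\theta^{1/q}(\sigma+\sigma_1G_k).
\]

\begin{theorem}\label{thm:upper}
Suppose that $\sigma_1\theta^{1/q}\le1/40$ and $\ell L_1\Lambda\le1/52$. For every $N\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{main}
 \frac1N\sum_{k<N}G_k\le\frac{4\Delta}{\eta N}+\eps_0+\frac{288L_0\ell\Lambda^2}{\theta N}.
\end{equation}
\end{theorem}
\begin{proof}
Let
\[
 H=2\Delta+\tfrac12\eta N\eps_0+144L_0\ell^2\Lambda^2,\qquad \Gamma=L_1H+\sqrt{2L_0H},
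\]
and work on the event \eqref{occupation} of Lemma~\ref{lem:drift} for this $\Gamma$. We show by induction on $n\le N$ that
\begin{equation}\label{induction}
 U_n+\frac\eta2\sum_{k<n}G_k\le H .
\end{equation}
The case $n=0$ is clear. Suppose that \eqref{induction} holds for all indices below $n$. Lemma~\ref{lem:smooth} then gives $G_k\le\Gamma$ for $k<n$. Sum \eqref{descent} over $k<n$ and insert \eqref{occupation} multiplied by $2\ell$. Since $2\eta\sum_k\beta^{k+1}G_0\le2\ell\Gamma\Lambda$, we obtain
\[
 U_n+\eta\sum_{k<n}G_k\le\Delta+\eta\sum_{k<n}(10s_k+13\ell R_k)+6\ell\Gamma\Lambda .
\]
The parameter restrictions and Young's inequality give
\[
 10s_k+13\ell R_k\le\frac{\eps_0}{4}+\frac{G_k}{2},\qquad
 6\ell\Gamma\Lambda\le\frac H2+72L_0\ell^2\Lambda^2 .
\]
This proves \eqref{induction}. The case $n=N$ yields \eqref{main}.
\end{proof}

If $L_1=\sigma_1=0$, the theorem applies to all $(\eta,\beta,\delta)$. For instance, the choice $\theta=N^{-1/2}$, $\eta=N^{-3/4}$ uses no problem parameters and gives the rate
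$O\big((\Delta+L_0)N^{-1/4}+\sigma N^{-1/(2q)}+L_0\Lambda^2N^{-3/4}\big)$.

\begin{corollary}\label{cor:upper}
Let $\eps\le M$ and choose
\[
 \theta=\min\Big\{1,\Big(\frac{\eps}{160\sigma}\Big)^q,(40\sigma_1)^{-q}\Big\},\qquad
 \ell=\min\Big\{\frac{\eps}{208L_0},\frac{\Delta}{52M\Lambda}\Big\}.
\]
Then $N^{-1}\sum_{k<N}G_k\le\eps$ with probability at least $1-\delta$, for
\[
 N=\Big\lceil\frac{10\Delta}{\eps\eta}\Big\rceil=O_p\Big(\Big(1+\sigma_1+\frac\sigma\eps\Big)^q\Big(\frac{L_0\Delta}{\eps^2}+\frac{M\Lambda}{\eps}\Big)\Big).
\]
Here $O_p$ hides a constant depending only on $p$.
\end{corollary}
\begin{proof}
The restrictions of Theorem~\ref{thm:upper} hold, $\eps_0\le\eps/2$, and $288L_0\ell^2\Lambda^2\le\Delta$. The right-hand side of \eqref{main} is thus at most $5\Delta/(\eta N)+\eps/2$.
\end{proof}

We turn to lower bounds. Fix $(L_0,L_1,\Delta,\sigma,p)$ and let $\sigma_1=0$. Let $N_{\mathrm{avg}}$ be the least $N$ for which some pair $(\eta,\beta)$ guarantees $\Prob(N^{-1}\sum_{k<N}G_k\le\eps)\ge1-\delta$ on every Euclidean instance with these parameters. Define $N_{\min}\le N_{\mathrm{avg}}$ in the same way, using $\min_{k<N}G_k$. The pair $(\eta,\beta)$ may depend on all parameters, including $\delta$.

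\begin{theorem}\label{thm:tight}
Let $\eps\le\min\{\sigma,\sqrt{L_0\Delta}\}/60$ and let $N_*$ be given by \eqref{Nstar}. The following hold up to constants depending only on $p$.
\begin{enumerate}
\item[(i)] If $L_1=0$, then $N_{\min}\asymp N_{\mathrm{avg}}\asymp N_*$ for every $\delta\le1/4$.
\item[(ii)] If $L_1\ge0$ and $\Lambda\ge1000+4\log(M/\eps)+2q\log(\sigma/\eps)$, then $N_{\mathrm{avg}}\asymp N_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Corollary~\ref{cor:upper}. Lemma~\ref{lem:chain} bounds $N_{\min}$ from below by a multiple of the first term of $N_*$. For the second term, put $\rho=(6\eps/\sigma)^q$. By Lemma~\ref{lem:short}, no tuning with $\theta\ge50\rho$ succeeds for any $N$. For $\theta<50\rho$, Lemma~\ref{lem:slope} completes (ii), and Lemma~\ref{lem:hill} completes (i) when $\Lambda\ge1000+4\log(M/\eps)$. In the remaining case of (i) we have $M\Lambda/\eps=O(M^2/\eps^2)=O(L_0\Delta/\eps^2)$, so the first term suffices.
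\end{proof}

The last result shows that the restriction on $\ell L_1\Lambda$ in Theorem~\ref{thm:upper} cannot be dropped. Let
\[
 \tau=\inf\{k:G_k\le\eps\},\qquad S=\sum_{k<\tau}G_k\ge\eps\tau .
\]

\begin{theorem}\label{thm:tail}
Let $\sigma_1=0$, $L_1>0$, $\beta\in(0,1)$, $\ell L_1\le1/52$ and $\eps\ge\eps_0$. Let $\alpha$ be given by \eqref{alpha}. Then $\E[S^a]<\infty$ for every $a\in(0,\alpha)$. Conversely, there is a convex one-dimensional instance, with initial gap $2\eps/L_1$ and additive i.i.d.\ noise, for which
\begin{equation}\label{polytail}
 \Prob\big(\tau>n,\ G_n\ge2\eps e^{\eta L_1n}\big)\ge c\,n^{-4}e^{-\alpha\eta L_1n},\qquad n\ge1,
\end{equation}
with $c>0$ independent of $n$. On this instance $\E[S^a]=\infty$ for every $a>\alpha$.
\end{theorem}
\begin{proof}
Since $\alpha>2$, we may assume $a\in[2,\alpha)$. The nonnegative supermartingale of Lemma~\ref{lem:lyap} is integrable and dominates $(\kappa\eta\sum_{j<k\wedge\tau}G_j)^a$. Monotone convergence gives $\E[S^a]<\infty$.

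For the converse, take $U(x)=2\eps e^{L_1x}/L_1$ and $X_0=0$. Let the noise be symmetric, with $\Prob(\xi<-u)=c'u^{-p}(\log u)^{-2}$ for $u\geq e$ and all remaining mass at zero. Assumption~\ref{ass:noise} holds if $c'$ is small. Consider the event
\[
 \sum_{1\le j<n}|\xi_j|\le2n\sigma,\qquad \xi_0<-n\beta^{-n}\big(2\eps e^{\eta L_1n}+2\sigma\big).
\]
By independence and Markov's inequality, its probability is at least $cn^{-4}(\beta e^{-\eta L_1})^{pn}=cn^{-4}e^{-\alpha\eta L_1n}$. Since $X_j\le\eta j$, on this event we have, for every $k<n$,
\[
 m_k\le\theta\big(\beta^k\xi_0+2n\eps e^{\eta L_1n}+2n\sigma\big)<0 .
\]
Hence $X_k=\eta k$ for $k\le n$, which proves \eqref{polytail}. Finally, $S\ge G_n$ on $\{\tau>n\}$, so $\E[S^a]=\infty$ for $a>\alpha$.
\end{proof}

\begin{remark}
Apply the same computation to $U(x)=L_0x^2/2$. It gives $\sum_{k\le n}G_k\ge L_0\eta n^2/2$ with probability at least $cn^{-6}\beta^{pn}$. The squared logarithm in \eqref{main} thus appears already on a quadratic with additive noise. This is consistent with the experiments of \citet{HFH25}.
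\end{remark}

\section{Properties of the potential and of the update}

\begin{lemma}\label{lem:smooth}
For all $x,h\in\R^d$,
\begin{equation}\label{gronwall}
 R(x+h)\le e^{L_1\|h\|}R(x),\qquad \|\nabla U(x+h)-\nabla U(x)\|_*\le\|h\|\max_{t\in[0,1]}R(x+th).
\end{equation}
Moreover, $G(x)\le L_1U(x)+\sqrt{2L_0U(x)}$.
\end{lemma}
\begin{proof}
The bounds \eqref{gronwall} follow by integration along the segment and Gronwall's lemma. Estimates of the last type are standard \citep{Li23}. We give a proof because Theorem~\ref{thm:tail} needs the exact coefficient of $U$.

Let $\psi(g)=\int_0^g t\,(L_0+L_1t)^{-1}dt$. Fix $c\in(0,1)$ and $\zeta>0$, and put $\Phi=U-c\,\psi(G)$. The set
\[
 A=\{z:\Phi(z)\le\Phi(x),\ U(z)\le U(x)-\zeta\|z-x\|\}
\]
contains $x$ and is compact, since $U\ge0$. Let $z$ minimise $U$ on $A$, and suppose that $G(z)>\zeta$. A step $-tT(\nabla U(z))$ lowers $U$ by $tG(z)+o(t)$. By Assumption~\ref{ass:U}, it lowers $\psi(G)$ by at most $tG(z)+o(t)$. For small $t$ the new point lies in $A$ and has a smaller value of $U$, a contradiction.

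Hence $G(z)\le\zeta$, and $\Phi(x)\ge\Phi(z)\ge-\psi(\zeta)$. Letting $\zeta\to0$ and $c\to1$ gives $\psi(G(x))\le U(x)$. Finally, $\chi(u)=L_1u+\sqrt{2L_0u}$ satisfies $\chi'\ge L_1+L_0/\chi$. Thus $(\psi\circ\chi)'\ge1$ and $\psi(\chi(u))\ge u$, so that $G\le\chi(U)$.
\end{proof}

The momentum error splits as $m_k-\nabla U(X_k)=Y_k+B_k$, where
\begin{align*}
 Y_k&=\beta Y_{k-1}+\theta\xi_k,\qquad Y_{-1}=0,\\
 B_k&=-\beta^{k+1}\nabla U(X_0)+\sum_{j<k}\beta^{k-j}\big(\nabla U(X_j)-\nabla U(X_{j+1})\big).
\end{align*}

\begin{lemma}\label{lem:descent}
If $\ell L_1\le1/52$, then $|G_{k+1}-G_k|\le2\eta R_k$ and
\begin{equation}\label{descent}
 U_{k+1}-U_k\le-\eta G_k+2\eta\min\{|Y_k|,G_k\}+2\eta\beta^{k+1}G_0+5\eta\ell R_k .
\end{equation}
\end{lemma}
\begin{proof}
Each step has length at most $\eta\le\ell$, and $e^{\eta L_1}\le2$. Thus \eqref{gronwall} gives the first claim, as well as
\[
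 U_{k+1}-U_k\le-\eta\langle\nabla U(X_k),T(m_k)\rangle+\eta\ell R_k .
\]
Write $e_k=Y_k+B_k$. By Assumption~\ref{ass:T}, the inner product is at least $\|m_k\|_*-\|e_k\|_*\ge G_k-2\|e_k\|_*$. It is also at least $-G_k$. Therefore
\[
 \langle\nabla U(X_k),T(m_k)\rangle\ge G_k-2\min\{|Y_k|,G_k\}-2\|B_k\|_* .
\]
For $j<k$, the segment $[X_j,X_{j+1}]$ lies within distance $\eta(k-j)$ of $X_k$. Since $\beta e^{\eta L_1}\le e^{-\theta/2}$, \eqref{gronwall} yields
\[
 \|B_k\|_*\le\beta^{k+1}G_0+\eta R_k\sum_{i\ge1}e^{-\theta i/2}\le\beta^{k+1}G_0+2\ell R_k .
\]
Combining the three displays proves \eqref{descent}.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\En_k=K_{s_k}(Y_k)$, with $s_{-1}=s_0$. Then
\begin{equation}\label{Kdrift}
 \E[\En_k\mid\F_{k-1}]\le\beta\En_{k-1}+2\theta s_k+|s_k-s_{k-1}| .
\end{equation}
Suppose also that $\sigma_1\theta^{1/q}\le1$ and $\ell L_1\le1/52$, and fix $\Gamma>0$. With probability at least $1-\delta$, for all $n\geq1$,
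\begin{equation}\label{occupation}
 \theta\sum_{k<n}\min\{|Y_k|,\Gamma\}\le\sum_{k<n}(5\theta s_k+4\eta R_k)+2\Gamma\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{K2} with $s=s_k$, $y=\beta Y_{k-1}$ and $h=\theta\xi_k$. As $s_k$ is $\F_{k-1}$-measurable, the linear term has conditional mean zero. Since $p-p/q=1$, we have $\E[|\theta\xi_k|^p\mid\F_{k-1}]\le\theta s_k^p$. Together with \eqref{K1}, this gives \eqref{Kdrift}. For \eqref{occupation}, apply Lemma~\ref{lem:super} and use $|Y_k|\le\En_k+s_k$ and $|s_k-s_{k-1}|\le|G_k-G_{k-1}|\le2\eta R_{k-1}$ for $k\geq1$.
\end{proof}

\begin{remark}[Variants]
Theorem~\ref{thm:upper} extends to three common modifications of \eqref{alg}.
\begin{enumerate}
\item \emph{The initialisation $m_0=g_0$}, used by \citet{HFH25}. Here $Y_0=\xi_0$ and the first term of $B_k$ disappears. For $\sigma_1=0$, take $r_0=\sigma$ in Lemma~\ref{lem:super}. This adds $4\ell\sigma$ to $\Delta$, hence $16\sigma/(\theta N)$ to \eqref{main}.
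\item \emph{Inexact orthogonalisation.} Suppose that $\|T\|\le1$ and $\langle m,T(m)\rangle\ge\vartheta\|m\|_*-\zeta$ with $\vartheta\in(0,1]$. This includes the taming map of \citet{MS26}, rescaled to unit speed. The inner product in Lemma~\ref{lem:descent} is then at least $\vartheta G_k-2\min\{\|e_k\|_*,G_k\}-\zeta$. The theorem holds with constants depending on $\vartheta$ and an extra term of order $\zeta/\vartheta$.
\item \emph{Nesterov momentum and Lion} \citep{Chen23}, without weight decay. These apply $T$ to $m_k+\omega(m_k-m_{k-1})$ for some $\omega\ge0$. With $X_{-1}=X_0$, the error of this vector is $(1+\omega)e_k-\omega e_{k-1}+\omega(\nabla U(X_k)-\nabla U(X_{k-1}))$. Each of these terms was bounded above, so the theorem holds with constants depending on $\omega$.
\end{enumerate}
\end{remark}

\section{Hard instances}

In this section all instances are Euclidean and $\eps\le\min\{\sigma,\sqrt{L_0\Delta}\}/60$. Objectives are specified up to an additive constant. Put $\rho=(6\eps/\sigma)^q\le1/100$. A Bernoulli variable $b$ with mean $r$ satisfies
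\begin{equation}\label{bern}
 \E|b/r-1|^p\le2r^{1-p}.
\end{equation}
We use the $L_0$-smooth ramp $V$ defined by $V'(y)=\min\{2\eps,(2\eps+L_0y)_+\}$ and $\inf V=0$. It has slope $2\eps$ on $[0,\infty)$, and $V(0)=2\eps^2/L_0\le\Delta/2$.

\subsection{Constant confidence}

The first lemma is the argument of \citet{Arjevani23} and \citet{Zhang20b}. We repeat it because we need it in probability.

\begin{lemma}\label{lem:chain}
We have $N_{\min}\ge c_p(\sigma/\eps)^qL_0\Delta/\eps^2$, where $c_p>0$ depends only on $p$.
\end{lemma}
\begin{proof}
Let $\iota(x)$ be the index of the last nonzero coordinate of $x$, with $\iota(0)=0$. The function $F:\R^d\to\R$ of \citet{Carmon20} has the following properties \citep[Lemma 2]{Arjevani23}. It is $152$-smooth, $F(0)-\inf F\le12d$, and $\|\nabla F\|_\infty\le23$. Moreover, $\iota(\nabla F(x))\le\iota(x)+1$, and $|\nabla F(x)|>1$ whenever $x_d=0$.

Take $U(x)=\eps\lambda F(x/\lambda)$ and $X_0=0$, with $\lambda=152\eps/L_0$ and $d=\lfloor L_0\Delta/(1824\eps^2)\rfloor\geq1$. The oracle multiplies coordinate $\iota(X_k)+1$ of the gradient by $b_k/r$, where the $b_k$ are i.i.d.\ Bernoulli with mean $r=(46\eps/\sigma)^q$. By \eqref{bern}, this is an admissible instance. By induction, $\iota(X_n)\le\sum_{k<n}b_k$. If $N\le d/(2r)$, Markov's inequality shows that $\min_{k<N}G_k>\eps$ with probability at least $1/2$.
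\end{proof}

\subsection{Short momentum memory}

Skewed noise can reverse the typical sign of a stochastic gradient \citep{Karimireddy19}. We show that momentum with memory much shorter than $1/\rho$ does not repair this.

\begin{lemma}\label{lem:short}
If $\theta\ge50\rho$, there is an instance on which, with probability at least $1/2$, $G_k=2\eps$ for all $k$.
\end{lemma}
\begin{proof}
Take $U=V$, $X_0=0$ and $\xi_k=3\eps(b_k/\rho-1)$, with $b_k$ i.i.d.\ Bernoulli of mean $\rho$. This is admissible by \eqref{bern}. By the maximal inequality for backward martingales, with probability at least $1/2$,
\begin{equation}\label{few}
 \sum_{k<n}b_k\le2\rho n\qquad\text{for all }n\geq1 .
\end{equation}
Work on this event and let $Z_k=\sum_{j\le k}\beta^{k-j}b_j$. As long as the iterates remain in $[0,\infty)$,
\[
 m_k=-\eps(1-\beta^{k+1})+\frac{3\eps\theta}{\rho}Z_k .
\]
If $m_k\ge0$, then $Z_k>0$, so \eqref{few} forces $k+1\ge1/(2\rho)$ and $\beta^{k+1}\le1/2$. Thus $m_k\ge0$ implies $Z_k\ge z_0:=\rho/(6\theta)$.

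The function $\varphi(z)=\log(1+z/z_0)$ satisfies
\[
 \varphi(\beta Z_k)\le\varphi(Z_k)-\tfrac\theta2\,\mathbf 1\{Z_k\ge z_0\},\qquad \varphi(Z_k)\le\varphi(\beta Z_{k-1})+b_k\varphi(1).
\]
Summing over $k$ and using \eqref{few} and $\theta/\rho\ge50$, we get
\[
 \#\{k<n:Z_k\ge z_0\}\le\frac{4\rho}{\theta}\log\Big(1+\frac{6\theta}{\rho}\Big)\,n\le\frac n2 .
\]
By induction on $n$, at least half of the first $n$ steps equal $+\eta$, and so $X_n\ge0$.
\end{proof}

\subsection{Long momentum memory}

Suppose now that $\theta<50\rho$ and $\Lambda\ge1000$. Define
\[
 n=\Big\lfloor\frac{\Lambda}{500\rho}\Big\rfloor,\qquad \nu=\rho n\in\Big[1,\frac{\Lambda}{500}\Big],\qquad J=2Mne^{100\nu},\qquad \pi=\frac13\Big(\frac\sigma J\Big)^p .
\]
Then $Mn/\eps$ is of the order of the second term of $N_*$. Since $(\sigma\rho/(6\eps))^p=\rho$, we have $\pi=\frac\rho3\big(3\eps e^{-100\nu}/(M\nu)\big)^p$. Hence
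\begin{equation}\label{pi}
 \rho\,(\eps/M)^2e^{-202\nu}\le\pi\le\rho/3 .
\end{equation}
As $\theta\le1/2$, we also have $\beta^n\ge e^{-100\nu}$. This gives a forcing property, which we use twice.
\begin{quote}
(F) Suppose that a coordinate of the momentum is zero and then receives the noise value $-J$. Suppose also that it receives no further noise and that the corresponding partial derivative is at most $M$. Then, for $n$ consecutive steps, that coordinate is at most $\theta(Mn-J\beta^n)<0$.
\end{quote}

\begin{lemma}\label{lem:slope}
Under the condition on $\Lambda$ in Theorem~\ref{thm:tight}(ii), there is an instance on which, with probability greater than $\delta$, $N^{-1}\sum_{k<N}G_k>\eps$ for every $N<Mn/\eps$.
\end{lemma}
\begin{proof}
Let $X_0=0$ and $U'=M$ on $[0,\infty)$. To the left of the origin, let $U''=L_0+L_1U'$ until $U'$ vanishes, and keep $U$ constant thereafter. The initial gap is
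\[
 \int_0^M\frac{t\,dt}{L_0+L_1t}\le\min\Big\{\frac{M^2}{2L_0},\frac{M}{L_1}\Big\}\le\Delta .
\]
At the origin, the noise equals $\pm J$ with probability $\pi/2$ each and is zero otherwise. Elsewhere there is no noise. By \eqref{pi} and the condition on $\Lambda$,
\[
 \Prob(\xi_0=-J)\ge\tfrac12(\eps/\sigma)^q(\eps/M)^2e^{-0.41\Lambda}>\delta .
\]
On this event, (F) gives $X_k=\eta k$ for $k\le n$. The average gradient norm is therefore at least $M\min\{1,n/N\}$.
\end{proof}

To obstruct the best iterate, we let the outlier carry the iterate over a hill whose far side descends very slowly. A second, hidden coordinate keeps the summit from being stationary.

\begin{lemma}\label{lem:hill}
Let $L_1=0$ and $\Lambda\ge1000+4\log(M/\eps)$. There is an instance on which, with probability greater than $\delta$, $G_k\ge2\eps$ for all $k\le Mn/(16\eps)$.
\end{lemma}
\begin{proof}
Here $M^2=L_0\Delta$.

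\noindent\textbf{Case (I):} $\eta n\le4M/L_0$. Take $U=V$, $X_0=\Delta/(4\eps)$ and no noise. Then $G_k=2\eps$ for all $k\le\Delta/(4\eps\eta)$, and $\Delta/(4\eps\eta)\ge Mn/(16\eps)$.

\noindent\textbf{Case (II):} $w:=\eta n/2>2M/L_0$. Let $h$ be even, with $h(0)=0$ and
\[
 h'(x)=\max\big\{-2\eps,\ \min\{L_0x,\,M,\,L_0(w-x)\}\big\},\qquad 0\le x\le\bar x,
\]
where $\bar x$ is the first positive zero of $h$. Beyond $\bar x$, let $h'$ return to zero at rate $L_0$ and stay there. We have $h(w)=Mw-M^2/L_0\ge Mw/2$. Hence $\bar x\ge Mw/(4\eps)$, and $h'=-2\eps$ on $[2w,\bar x]$.

Take $U(x,y)=h(x)+V(y)$ and start at the origin. This function is $L_0$-smooth, with initial gap $4\eps^2/L_0\le\Delta$. The oracle returns
\[
 \big(h'(x)+\chi_k\mathbf 1\{(x,y)=0\},\ V'(y)\,b_k/\rho\big).
\]
Here $b_k$ is Bernoulli with mean $\rho$. Independently, $\chi_k=\pm J$ with probability $\pi/2$ each and $\chi_k=0$ otherwise. By \eqref{bern} and $p\le2$, the $p$-th moment of the noise is at most $\sigma^p/3+2\sigma^p/3^p\le\sigma^p$.

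The iterate rests at the origin until the oracle first returns a nonzero vector. Consider the event that this output has $b_k=0$, and that $b$ also vanishes during the next $n$ steps. By \eqref{pi}, its probability is at least
\[
 \frac{\pi(1-\rho)}{\pi+\rho}(1-\rho)^n\ge\frac{\pi}{2\rho}e^{-2\nu}\ge\frac12\Big(\frac\eps M\Big)^2e^{-0.41\Lambda}>\delta .
\]
By symmetry, assume that the outlier is $-J$. By (F), the iterate then travels along the first axis to $x=2w$. Up to that time $y=0$, so $\partial_yU=2\eps$. Afterwards the first coordinate of the momentum stays negative, because $h'\le0$ on $[w,\infty)$. Thus $x$ never decreases, and $|\partial_xU|=2\eps$ until $x$ exceeds $\bar x$. This takes more than $\bar x/\eta\ge Mn/(8\eps)$ steps.
\end{proof}

\section{Tail index \& Lyapunov Condition}

Assume the hypotheses of Theorem~\ref{thm:tail} and fix $a\in[2,\alpha)$. Now $s_k=s:=\sigma\theta^{1/q}$ is constant. In this section we start the recursion for $Y$ from $Y_{-1}=-\nabla U(X_0)$. This moves the first term of $B_k$ into $Y_k$. Hence \eqref{descent} holds without the term in $G_0$, while \eqref{Kdrift} is unchanged.

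Since $a<\alpha$, we can choose $\kappa\in(0,1/8]$ such that
\[
 \varrho:=(1+\kappa)\beta^pe^{(a-p)\lambda}<1,\qquad\text{where }\lambda=(1+3\kappa)\eta L_1 .
\]
For a constant $H_*\ge\max\{1,L_0/(2\kappa L_1^2)\}$, define
\[
 H_k=H_*+U_k+\kappa\eta\sum_{j<k}G_j .
\]
Note that $H_{k+1}$ is $\F_k$-measurable.

\subsection{A supporting lemma}

\begin{lemma}\label{lem:H}
We have $e^{-\lambda}\le H_{k+1}/H_k\le e^{\lambda}$. On $\{k<\tau\}$ we also have $H_{k+1}-H_k\le2\eta\En_k-\eta\eps/2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:smooth} and Young's inequality give $G\le(1+\kappa)L_1(U+H_*)$. In one step, $\log(U+H_*)$ thus changes by at most $(1+\kappa)\eta L_1$. Moreover, $0\le\kappa\eta G_k\le2\kappa\eta L_1H_k$. This proves the first claim.

For the second, \eqref{descent}, \eqref{K1} and $\kappa+5\ell L_1\le1/4$ give
\[
 H_{k+1}-H_k\le-\tfrac34\eta G_k+2\eta\En_k+\eta(2s+5\ell L_0).
\]
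On $\{k<\tau\}$ we have $G_k>\eps\ge\eps_0\ge10(2s+5\ell L_0)$, and the claim follows.
\end{proof}

\subsection{The Lyapunov bound}

Put $\Psi_k=H_k^{a-p}|Y_k|^p$ and, for a constant $A>0$,
\[
 \mathcal W_k=H_k^a+2a\ell H_k^{a-1}\En_k+A\Psi_k .
\]
The first two terms are the linearisation in $\En_k$ of $(H_k+2\ell\En_k)^a$, a power of the total energy. The third term controls the steps in which the noise is comparable to the height.

\begin{lemma}\label{lem:lyap}
For suitable $A$ and $H_*$, the process $(\mathcal W_{k\wedge\tau})_{k\ge0}$ is a supermartingale with $\E[\mathcal W_0]<\infty$.
\end{lemma}
\begin{proof}
Integrability of $\mathcal W_0$ follows from $\E|\xi_0|^p<\infty$. Work on $\{k<\tau\}$. Below, $C$ denotes constants that do not depend on $k$, $A$ or $H_*$.

Let $D_k=\max\{H_{k+1}-H_k,-\eta\eps/2\}$ and $\mu_k=\min\{|Y_k|,H_k\}$. Lemma~\ref{lem:H} and $0\le\En_k\le|Y_k|$ give
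\[
 D_k\le2\eta\En_k-\eta\eps/2,\qquad |D_k|\le C(1+\mu_k),\qquad H_{k+1}\le H_k+D_k\in[e^{-\lambda}H_k,e^{\lambda}H_k].
\]
Since $\mu_k\le|Y_k|^{p-1}H_k^{2-p}$ and $H_k\geq1$, we also have
\begin{equation}\label{remainder}
 H_k^{a-2}(1+\mu_k)(1+|Y_k|)\le C\big(H_k^{a-p}+\Psi_k\big).
\end{equation}
Here we used $|Y_k|\le1+|Y_k|^p$ for the terms that are linear in $|Y_k|$.

Taylor's formula and \eqref{remainder} bound the first term of $\mathcal W_{k+1}$:
\[
 H_{k+1}^a\le H_k^a+aH_k^{a-1}\big(2\eta\En_k-\eta\eps/2\big)+C\big(H_k^{a-p}+\Psi_k\big).
\]
For the second term, $H_{k+1}^{a-1}\le H_k^{a-1}+CH_k^{a-2}(1+\mu_k)$. With \eqref{Kdrift} and \eqref{remainder}, this gives
\[
 \E\big[H_{k+1}^{a-1}\En_{k+1}\mid\F_k\big]\le H_k^{a-1}(\beta\En_k+2\theta s)+C\big(H_k^{a-p}+\Psi_k\big).
\]
For the third term, Minkowski's inequality gives $\E[|Y_{k+1}|^p\mid\F_k]\le(\beta|Y_k|+\theta\sigma)^p\le(1+\kappa)\beta^p|Y_k|^p+C$. Hence, by Lemma~\ref{lem:H},
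\[
 \E[\Psi_{k+1}\mid\F_k]\le\varrho\Psi_k+CH_k^{a-p}.
\]
Add the three estimates with weights $1$, $2a\ell$ and $A$. Since $\ell\theta=\eta$, the increments involving $\En_k$ cancel. Using $4s\le\eps/4$, we obtain
\[
 \E[\mathcal W_{k+1}\mid\F_k]-\mathcal W_k\le-\frac{a\eta\eps}{4}H_k^{a-1}+\big(C-A(1-\varrho)\big)\Psi_k+C(1+A)H_k^{a-p}.
\]
Choose $A=C/(1-\varrho)$. Since $p>1$ and $H_k\ge H_*$, the right-hand side is nonpositive once $H_*$ is large enough.
\end{proof}

\end{document}
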